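\documentclass[pre,twocolumn,a4paper,noshowpacs]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\title{A sum rule for the minimal model of cross-situational lexicon acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counting co-occurrences is enough to match $N$ words to $N$ objects, even if every utterance is accompanied by $C<N-1$ wrong objects. Tilles and Fontanari showed that the error of such a learner decays exponentially, at rate $\ln\left[\frac{N(N-1)}{C+(N-1)^2}\right]$ when the words are drawn at random and at rate $\frac{1}{N}\ln\left[\frac{N-1}{C}\right]$ when they are presented in turn. Here we give a short, self-contained proof of their result, including the amplitudes and the exact errors at all times. It rests on one observation: a wrong object that has not been ruled out is chosen as often as the right one. This yields a two-term recurrence whose first two cases give the asymptotic error and whose alternating sum gives the exact error. The proof needs neither the distribution of the number of remaining candidates nor that of the number of times a word is heard.
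\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A single use of an unfamiliar word rarely reveals its meaning, since the scene offers many possible referents \cite{Quine,Bloom}. The ambiguity can be removed by comparing several uses and retaining what they share. This strategy, called cross-situational learning, has been implemented in algorithms \cite{Siskind} and observed in experiments with adults \cite{Yu}.

Smith et al.\ \cite{Smith} studied a minimal model of the strategy and used inclusion-exclusion to find the distribution of the number of wrong candidates left for a word (see also \cite{Blythe}). Starting from that distribution, Tilles and Fontanari \cite{TF} obtained the exact learning error and the learning rate for a single word and for a whole lexicon under two sampling schemes, together with the amplitude $(N-1)/2$ of the exponential decay. Shorter arguments are known for a related quantity, the probability that learning is still incomplete. Rivin \cite{Rivin} bounded it through the survival probabilities of individual wrong candidates, and Reisenauer et al.\ \cite{RSB} expanded it in their joint survival probabilities.

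In this paper we derive all these results of Ref.\ \cite{TF} from the single sum rule (\ref{rule}), which merely splits an event according to the learner's answer. The rates are given in Eqs.\ (\ref{alpha_sw}), (\ref{alpha_r}) and (\ref{alpha_d}), and the exact errors by Eqs.\ (\ref{exact}), (\ref{s_sw}), (\ref{s_r}) and (\ref{Ed}). No result from the literature is used in the proof.

Section \ref{sec:task} fixes the scenario. In Sect.\ \ref{sec:alg} we describe the algorithm, prove the sum rule and apply it, first to one word and then to the lexicon. Section \ref{sec:disc} compares the argument with earlier ones.

\section{The learning scenario}\label{sec:task}

Words and objects are both labeled $1,\ldots,N$, and word $h$ names object $h$. The other $N-1$ objects are the confounders of $h$. In a learning trial one word $h$ is uttered and a context is displayed, consisting of object $h$ and $C$ distinct confounders, with $0\le C\le N-2$. Given the sequence of words, these sets of confounders are drawn uniformly and independently. The probability that $j$ specified confounders all appear in a context of $h$ is therefore
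\begin{equation}\label{lambda}
\lambda_j=\frac{C}{N-1}\,\frac{C-1}{N-2}\cdots\frac{C-j+1}{N-j}
\end{equation}
for $1\le j\le N-1$. Note that $0\le\lambda_2<\lambda_1<1$ if $C\ge1$.

The words are chosen in one of three ways. In single-word learning, the same word is uttered at every trial. In random sampling, the words are independent and uniformly distributed. In deterministic sampling, the trials form consecutive rounds of length $N$, each containing every word once in a prescribed order.

\section{Sum rule for the associative algorithm}\label{sec:alg}

The learner records the number $p_{hi}$ of trials in which object $i$ accompanied word $h$. Asked for the meaning of $h$, it returns an object $a$ drawn uniformly from those that maximize $p_{hi}$. The error on that word is $\epsilon=P(a\ne h)$, and the error on the lexicon is the average of $\epsilon$ over the $N$ words. An error $E(t)$ after $t$ trials has learning rate $\alpha$ if $-t^{-1}\ln E(t)\to\alpha$. We write $f\sim g$ if $f/g\to1$ at long times with $N$ and $C$ fixed.

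Fix a word $h$ and a time. Say that an object survives if it has appeared in every context of $h$ so far, and let $S$ be the set of survivors. In particular, all objects survive until $h$ is first uttered. Since $p_{hi}\le p_{hh}$, with equality precisely for $i\in S$, the answer $a$ is uniformly distributed on $S$, a set that always contains $h$.

For a set $J$ of $j$ confounders, $0\le j\le N-1$, define
\begin{equation}
s_j=P(J\subseteq S),\qquad u_j=P(J\subseteq S,\ a=h),
\end{equation}
and put $s_N=u_N=0$. These probabilities depend only on the size of $J$, because permuting the confounders preserves the law of the contexts of $h$.

Given $S$, a survivor is returned as often as $h$, and a nonsurvivor is never returned. Hence, for each confounder $i$,
\begin{equation}\label{swap}
P(J\subseteq S,\ a=i)=P(J\cup\{i\}\subseteq S,\ a=h).
\end{equation}
The right side equals $u_j$ for the $j$ confounders in $J$ and $u_{j+1}$ for the $N-1-j$ others. Summing over all answers, including $a=h$, gives the sum rule
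\begin{equation}\label{rule}
s_j=(j+1)\,u_j+(N-1-j)\,u_{j+1}.
\end{equation}

The case $j=0$ says that $\epsilon=1-u_0=(N-1)u_1$. The case $j=1$ turns this into
\begin{equation}\label{two}
\epsilon=\frac{N-1}{2}\left[s_1-(N-2)u_2\right].
\end{equation}
Since $0\le u_2\le s_2$, we conclude that
\begin{equation}\label{asym}
\epsilon\sim\frac{N-1}{2}\,s_1\qquad\text{whenever } s_2/s_1\to0 .
\end{equation}
The amplitude thus has a plain meaning: there are $N-1$ confounders, and one that survives alone is returned half of the time.

The remaining cases of the sum rule give the exact error. Put $v_j=\binom{N-1}{j}u_j$, so that $v_1=\epsilon$ and $v_N=0$. Multiplying Eq.\ (\ref{rule}) by $\binom{N-1}{j}/(j+1)$ turns its right side into $v_j+v_{j+1}$. The alternating sum of these equations telescopes to
\begin{equation}\label{exact}
\epsilon=\sum_{j=1}^{N-1}\frac{(-1)^{j-1}}{j+1}\binom{N-1}{j}\,s_j .
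\end{equation}

It remains only to write down $s_j$. The exact formulas below hold for every $C$ and every time, with $0^0=1$. In the asymptotic formulas we take $C\ge1$, leaving the trivial case $C=0$ to Sect.\ \ref{sec:times}.

\subsection{A single word}

The set $J$ survives $\tau$ trials if and only if it lies in each of $\tau$ independent contexts, so
\begin{equation}\label{s_sw}
s_j=\lambda_j^{\tau}.
\end{equation}
As $\lambda_2<\lambda_1$, Eq.\ (\ref{asym}) applies, and the single-word error satisfies
\begin{equation}\label{sw}
\epsilon_{sw}(\tau)\sim\frac{N-1}{2}\,\lambda_1^\tau=\frac{N-1}{2}\,e^{-\alpha_{sw}\tau},
\end{equation}
with learning rate
\begin{equation}\label{alpha_sw}
\alpha_{sw}=\ln\left[\frac{N-1}{C}\right].
\end{equation}

\subsection{The whole lexicon under random sampling}

A trial rules out some member of $J$ if and only if its word is $h$ and its context fails to contain $J$. This happens with probability $(1-\lambda_j)/N$, independently from trial to trial, so
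\begin{equation}\label{s_r}
s_j=\left(1-\frac{1-\lambda_j}{N}\right)^{t}.
\end{equation}
All words have the same error, which is therefore the lexicon error $E_r(t)$. Again $\lambda_2<\lambda_1$ implies $s_2/s_1\to0$, and Eq.\ (\ref{asym}) gives
\begin{equation}\label{Er}
E_r(t)\sim\frac{N-1}{2}\,e^{-\alpha_r t},
\end{equation}
where
\begin{equation}\label{alpha_r}
\alpha_r=\ln\left[\frac{N}{N-1+\lambda_1}\right]
=\ln\left[\frac{N(N-1)}{C+(N-1)^2}\right].
\end{equation}

\subsection{The whole lexicon under deterministic sampling}

Write $t=N(\tau+x)$ with $\tau$ an integer and $0\le x<1$. A fraction $x$ of the words has been uttered $\tau+1$ times and the rest $\tau$ times. Thus, as in Ref.\ \cite{TF}, the lexicon error is
\begin{equation}\label{Ed}
E_d(t)=(1-x)\,\epsilon_{sw}(\tau)+x\,\epsilon_{sw}(\tau+1).
\end{equation}
By Eq.\ (\ref{sw}),
\begin{equation}\label{Ed_asym}
E_d(t)\sim\frac{N-1}{2}\,\frac{1-x+x\lambda_1}{\lambda_1^{x}}\,\lambda_1^{t/N}.
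\end{equation}
The middle factor is positive and periodic in $t$, so the learning rate is
\begin{equation}\label{alpha_d}
\alpha_d=\frac{1}{N}\ln\left[\frac{N-1}{C}\right].
\end{equation}

\subsection{Learning times and unambiguous contexts}\label{sec:times}

Let $T_h$ be the first time at which $S=\{h\}$. Since $S$ can only shrink, $T_h>t$ means that some confounder survives at time $t$. A given confounder survives with probability $s_1$, and is the only one to do so with probability at least $s_1-(N-2)s_2$. Therefore
\begin{equation}
s_1-(N-2)s_2\le\frac{P(T_h>t)}{N-1}\le s_1 ,
\end{equation}
and $P(T_h>t)\sim(N-1)s_1\sim2\epsilon$ in all three schemes. The learning times thus have exponential tails with the rates found above. The time needed for the entire lexicon has the same rate, because its tail lies between $\max_hP(T_h>t)$ and $\sum_hP(T_h>t)$.

If $C=0$, a word is learned when first uttered and has error $1-1/N$ until then. Hence $E_r(t)=(1-1/N)^{t+1}$, which has the rate (\ref{alpha_r}), although its amplitude is $(N-1)/N$. The errors $\epsilon_{sw}$ and $E_d$ vanish for $\tau\ge1$ and $t\ge N$, respectively, in agreement with the infinite values of (\ref{alpha_sw}) and (\ref{alpha_d}). This completes the proof.

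\section{Discussion}\label{sec:disc}

The derivation in Ref.\ \cite{TF} has four stages. It takes from Ref.\ \cite{Smith} the full distribution of the number $n$ of surviving confounders, and averages $n/(n+1)$ over it. It then averages over the number of utterances of the word, treating unheard words separately. Finally, it extracts the dominant term of the resulting double sum. Here the first two stages are replaced by the sum rule, and the third disappears because Eq.\ (\ref{s_r}) is computed trial by trial. The fourth is reduced to the inequality $0\le u_2\le s_2$, so the rates and amplitudes do not depend on the exact solution at all.

The two derivations can be checked against each other. In the double sums of Ref.\ \cite{TF} the sum over $n$ can be performed, since for $j\ge1$
\begin{equation}
\sum_{n=0}^{j}(-1)^{j-n}\binom{j}{n}\frac{n}{n+1}=\frac{(-1)^{j-1}}{j+1}.
\end{equation}
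Together with $\binom{C}{n}\binom{C-n}{j-n}=\binom{j}{n}\binom{N-1}{j}\lambda_j$, this turns Eq.\ (7) of that paper into Eq.\ (\ref{exact}) with $s_j=\lambda_j^\tau$. Its Eq.\ (12) is matched in the same way after subtracting $(1-1/N)^t$ from each $s_j$ in Eq.\ (\ref{s_r}). The subtraction removes the terms with $j>C$ and is compensated by adding $(1-1/N)^{t+1}$, since the coefficients in Eq.\ (\ref{exact}) sum to the initial error $1-1/N$.

The idea of following specified confounders is not new. The probabilities $\lambda_j$ appear in Ref.\ \cite{Smith}. The closest method is that of Reisenauer et al.\ \cite{RSB}, who obtain the Poisson-time analog of Eq.\ (\ref{s_r}) and observe that single confounders decay most slowly (see also \cite{HB}). They expand a product of indicators over all sets of confounders and keep the slowest terms. This gives the probability of complete learning, and a further calculation would be needed to reach the error of a learner who guesses among ties. Rivin's Lemma 3.1 \cite{Rivin} reads $s_1\le P(T_h>\tau)\le(N-1)s_1$ in our notation. It gives the bare single-word exponent at once, but neither the amplitude nor the exact error. The factor $1/2$ produced by random tie-breaking is familiar in coding theory \cite{PPV,HKE}, and weighting an event by the reciprocal of the number of events that occur, as $u_j$ implicitly does, is the idea behind Aldous's harmonic mean formula \cite{Aldous}. Our contribution is to notice that in this model the tie-breaking rule itself supplies the recurrence (\ref{rule}), from which the whole result follows with no expansion over subsets.

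The argument also covers the variant mentioned at the end of Ref.\ \cite{TF}, in which the contexts of word $h$ are drawn from a pool of $N_h$ objects containing $h$, with $1\le C\le N_h-2$. For a learner who answers within the pool, replace $N$ by $N_h$ in Eqs.\ (\ref{lambda})--(\ref{exact}). Allowing all $N$ answers changes the error only while $h$ is unheard, an event of probability $o(s_1)$. The average over words is dominated by the smallest pool, of size $N_m$, and so $\alpha_r=\ln[N/(N-1+\lambda)]$ and $\alpha_d=-N^{-1}\ln\lambda$ with $\lambda=C/(N_m-1)$. By contrast, the learners with imperfect discrimination that Ref.\ \cite{TF} studies by simulation can return an object that has already been ruled out. For them Eq.\ (\ref{swap}) fails, and the present method does not apply.

\end{document}
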